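# On the cost of fixing or conditioning on exposure counts under network interference

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Under network interference, the number of units with a given treatment–exposure combination is usually random. Karwa and Airoldi (2023) suggest removing this randomness by a *fixed exposure design* or by the *conditional Horvitz–Thompson* (CHT) estimator. We give lower and upper bounds on the cost of each remedy, for bounded outcomes in their $2\times2$ exposure model.

For the additive interference effect, we construct dense networks on which a random exposure design gives the Horvitz–Thompson (H–T) estimator variance $O(n^{-2/3})$, yet no estimator is uniformly consistent under any fixed exposure design. The exponent $2/3$ is sharp for H–T benchmarks that treat a fixed number of units.

For Bernoulli($p$) designs on bounded-degree networks without isolated units, the CHT estimator has a phase transition at $p^*\approx0.5509$, a root of $9p(1-p)^2=1$. For the direct and total interference effects, its mean squared error is $O(1/n)$ if $p>p^*$ and can grow exponentially in $n$ if $p<p^*$. We determine the worst-case growth rate in the limit of a large degree bound. For the total treatment effect, the mean squared error is $O(1/n)$ at every $p$.

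**Keywords and phrases:** network interference; fixed exposure design; conditional propensity score; minimax lower bound; maximal independent sets.

## 1. Introduction, Summary and Related work

### *1.1. Motivation*

An experimenter chooses how many units to treat, but the network decides how many are exposed. Karwa and Airoldi (2023) identify these random exposure counts as a weakness of the H–T estimator and offer two ways to remove them. One is to use a design under which the counts are constant. The other is to keep the design and condition the propensity scores on the counts. They support both by admissibility arguments, and leave the general construction of fixed exposure designs as an open problem.

Admissibility does not bound the risk of a procedure. Without interference this is of little concern, since the two remedies become complete randomization and the difference in means. We show that under interference either remedy can destroy consistency in mean square, and we determine how large the loss can be.

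### *1.2. Summary of contributions*

All results concern bounded outcomes and the model in which a unit is exposed when at least one neighbor is treated.

1. *The cost of fixing the counts:* Consider the additive interference effect. If a design with a fixed number of treated units gives the H–T estimator worst-case variance $V$, then some fixed exposure design and estimator have risk at most $7nV^{3/2}$. We construct dense networks on which no fixed exposure design and no estimator can improve this order. In one family $V\asymp n^{-2/3}$ and the risk is bounded away from zero. In another, the rate $1/n$ deteriorates to $n^{-1/2}$.
2. *When conditioning is safe:* Under Bernoulli($p$) designs with degrees between $1$ and a constant, the CHT estimator has mean squared error (MSE) $O(1/n)$ for the total treatment effect. The same holds for the direct and total interference effects if $p>p^*$.
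3. *The cost of conditioning:* For every $p<p^*$, including $p=1/2$, the MSE for the last two effects grows exponentially on some bounded-degree networks. We identify the supremum of the possible growth rates. The lower bound extends to every conditionally unbiased estimator of the mean outcome of treated, unexposed units.

### *1.3. Related Work*

We use the exposure mapping framework of Aronow and Samii (2017). The closest work is Karwa and Airoldi (2023). They approximate the CHT estimator when exposures are rare or conditional propensities are nearly equal, but do not bound its MSE. Our proofs do not use their admissibility statements. In survey sampling, weighting by conditional inclusion probabilities was studied by Tillé (1998, 1999).

Kandiros, Harshaw and Sävje (2026) bound the minimax risk over all designs through a conflict graph. Karwa and Airoldi (2026) also treat restricted classes of designs, arising from treatment budgets or unknown cluster memberships, and show that requiring unbiasedness can cost a factor of order $\sqrt n$. Without interference, complete randomization is minimax to first order; see Sudijono, Dobriban and Tchetgen Tchetgen (2026). We know of no earlier separation in rate between fixed and random exposure designs, and of no earlier worst-case analysis of the CHT estimator over bounded-degree networks.

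Several tools are borrowed. The first construction modifies a polarity-type graph over a finite field, whose eigenvalue calculation is standard. It ends with a Beta–Bernoulli Bayes bound of the kind used by Hodges and Lehmann (1982). The analysis of the CHT estimator finds a binomial variable inside a dependent sum, a familiar device in local limit theory (see Röllin and Ross, 2015). The threshold $p^*$ comes from the refinement by Nielsen (2002) of the Moon and Moser (1965) bound on maximal independent sets; see also Song and Yao (2020).

## 2. Potential Outcomes, exposure counts and estimators

Let $G$ be an undirected graph on $n$ units and let $\mathbf z\in\{0,1\}^n$ be an assignment. Put $e_i=1$ if unit $i$ has a treated neighbor and $e_i=0$ otherwise, and let $D_i=(z_i,e_i)$. Each unit has four fixed potential outcomes $Y_i(d)\in[-1,1]$. A design $P$ is a law for $\mathbf Z$. An estimator is any function of $\mathbf Z$ and the observed outcomes $Y_i(D_i)$, and may use knowledge of $G$ and $P$.

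Write $\mu(d)=n^{-1}\sum_iY_i(d)$ and $\theta=\mu(d_1)-\mu(d_0)$. The four estimands are as follows.

| Estimand | $d_1$ | $d_0$ |
|---|---|---|
| Total treatment effect | $(1,1)$ | $(0,0)$ |
| Direct effect | $(1,0)$ | $(0,0)$ |
| Additive interference effect | $(0,1)$ | $(0,0)$ |
| Total interference effect | $(1,1)$ | $(1,0)$ |

The exposure counts are $n_d=\sum_iI(D_i=d)$. A design is a *fixed exposure design* for $\theta$ if $n_{d_1}$ and $n_{d_0}$ are almost surely constant. As in Definition 3 of Karwa and Airoldi (2023), the counts run over all $n$ units, whether or not an estimator uses their outcomes.

Let $\pi_i(d)=P(D_i=d)$ and $\pi_i(d\mid t)=P(D_i=d\mid n_d=t)$. Define

$$
\hat\mu_{HT}(d)=\frac1n\sum_{i:D_i=d}\frac{Y_i(d)}{\pi_i(d)},\qquad
\hat\mu_{CHT}(d)=\frac1n\sum_{i:D_i=d}\frac{Y_i(d)}{\pi_i(d\mid n_d)}.
$$

Empty sums are zero, and every denominator that appears is almost surely positive. The estimators $\hat\theta_{HT}$ and $\hat\theta_{CHT}$ are the corresponding differences.

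## 3. The cost of fixed exposure designs

In this section $\theta$ is the additive interference effect. For a design $P$ with all $\pi_i(d_1)$ and $\pi_i(d_0)$ positive, let $V(P)=\sup_Y\operatorname{Var}_P(\hat\theta_{HT})$. Let

$$
R_{\rm fix}(G)=\inf_{Q,\hat\theta}\ \sup_Y\ \mathbb E_Q(\hat\theta-\theta)^2,
$$

where $Q$ ranges over fixed exposure designs and $\hat\theta$ over all estimators, including biased and nonlinear ones.

A simple way to obtain a fixed exposure design is to rerandomize until the counts take their most likely value, while keeping the original H–T weights. This gives the following guarantee.

**Proposition 3.1.** *For every graph $G$ and every design $P$ that treats a fixed number of units and has positive propensity scores for $(0,1)$ and $(0,0)$,*

$$
R_{\rm fix}(G)\le7\,n\,V(P)^{3/2}.
$$

Our first main result shows that no other construction has a better guarantee.

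**Theorem 3.1.** *Let $q\ge2$ be a power of two and let $h\ge1$ be an integer. There is a graph $G$ with $q^{2h+1}\le n\le\frac54q^{2h+1}$ units, and a design $P$ that treats exactly one unit, such that*

$$
V(P)\le Cq^{-2h}\qquad\text{and}\qquad R_{\rm fix}(G)\ge\frac{q^{1-h}}{450},
$$

*where $C$ is an absolute constant. With Proposition 3.1, this gives $V(P)\asymp q^{-2h}$ and $R_{\rm fix}(G)\asymp nV(P)^{3/2}$.*

Taking $h=1$, and then $q=2$, gives the two extreme cases.

**Corollary 1.** *There are sequences of graphs, and of designs treating one unit, with*

1. *$V(P)\asymp n^{-2/3}$ and $R_{\rm fix}(G)\ge1/450$;*
2. *$V(P)\asymp n^{-1}$ and $R_{\rm fix}(G)\asymp n^{-1/2}$.*

*Conversely, if designs as in Proposition 3.1 achieve $V(P)=o(n^{-2/3})$, then $R_{\rm fix}(G)\to0$.*

In these graphs, a useful assignment leaves an affine subspace of units unexposed, so the size of that set is a power of $q$. A small group of further units adds to $n_{(0,0)}$ a number that records information about the direction of the subspace. Fixing the count therefore fixes that information, and the experiment becomes a cluster sample with at most $q^{h-1}$ clusters. The proofs are in Appendix A.

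## 4. The cost of conditioning on exposure counts

In this section the design is Bernoulli($p$), with $p\in(0,1)$ fixed. Let $\mathcal G(n,\Delta)$ be the set of graphs on $n$ units whose degrees all lie in $[1,\Delta]$. On this class the H–T estimator has variance $O(1/n)$ for all four estimands. Define

$$
\lambda(p)=\max_{k=1,2,\dots}\big\{k^2p(1-p)^{k-1}\big\}^{1/k},
$$

and let $p^*\approx0.5509$ be the root of $9p(1-p)^2=1$ in $(1/3,1)$.

**Lemma 4.1.** *The maximum is attained. Moreover, $\lambda(p)>1$ for $p<p^*$ and $\lambda(p)<1$ for $p>p^*$.*

**Theorem 4.1** (Upper bound)**.** *There is a constant $C=C(\Delta,p)$ such that, for every $G\in\mathcal G(n,\Delta)$ and all outcomes in $[-1,1]$,*

$$
\operatorname{MSE}\big(\hat\mu_{CHT}(d)\big)\le
\begin{cases}
C/n,&d=(0,0)\text{ or }(1,1),\\
C/n+Cn^C\lambda(p)^n,&d=(1,0).
\end{cases}
$$

*If $\hat\mu_{CHT}(d)$ is clipped to $[-1,1]$, its MSE is at most $C/n$ for all four values of $d$.*

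The exponential term cannot be removed, and its base cannot be lowered uniformly in $\Delta$.

**Theorem 4.2** (Lower bound)**.** *Let $p<p^*$ and $1<\lambda'<\lambda(p)$. There is a $\Delta$ such that, for all large $n$, some $G\in\mathcal G(n,\Delta)$ has the following properties.*

1. *If $Y_i(1,0)=1$ for all $i$, then $\operatorname{MSE}(\hat\theta_{CHT})\ge(\lambda')^n$ for both the direct effect and the total interference effect.*
2. *There is a count $t$ with $\pi_i((1,0)\mid t)>0$ for all $i$, such that every estimator of $\mu(1,0)$ that is unbiased conditionally on $n_{(1,0)}=t$ has worst-case MSE at least $(\lambda')^n$.*

Both bounds refer to the unconditional MSE. The first applies even when all potential outcomes equal one.

**Corollary 2.** *For the direct effect or the total interference effect, let $S_n(\Delta,p)$ be the largest MSE of $\hat\theta_{CHT}$ over $\mathcal G(n,\Delta)$ and over the outcomes. If $p>p^*$, then $S_n(\Delta,p)=O(1/n)$ for each $\Delta$. If $p<p^*$, then*

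$$
\lim_{\Delta\to\infty}\liminf_{n\to\infty}S_n(\Delta,p)^{1/n}
=\lim_{\Delta\to\infty}\limsup_{n\to\infty}S_n(\Delta,p)^{1/n}=\lambda(p)>1.
$$

For example, $\lambda(1/2)=(9/8)^{1/3}$. The proofs are in Appendix B. The mechanism is already visible at small degree.

**Remark 1.** Take $m$ cliques of five units, with a marked unit $a_j$ in clique $j$. For $j<m$, join $a_j$ to the four unmarked units of clique $j+1$. The maximum degree is 8.

We have $n_{(1,0)}=m$ exactly when the treated set is independent and contains one unit from each clique. There are at least $4^m$ such assignments, all equally likely. Only one of them treats $a_1$, because treating $a_j$ forces $a_{j+1}$. Hence $\pi_{a_1}((1,0)\mid m)\le4^{-m}$. If all outcomes equal one, this assignment alone gives, for the direct effect,

$$
\operatorname{MSE}(\hat\theta_{CHT})\ge n^{-2}\{16p(1-p)^4\}^{n/5}.
$$

At $p=0.2$ and $n=2000$ the bound exceeds $10^{40}$. These values of $p$, $n$ and the degrees all occur in the simulation in Section 5 of Karwa and Airoldi (2023), although the graph is different.

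## 5. Implications for Practitioners

*Choosing a design:* Exact control of the exposure counts can force the observed units to be unrepresentative. A proposed fixed exposure design should be compared with a random exposure design on the network at hand. In Theorem 3.1, no choice of estimator repairs the loss.

*Choosing an estimator:* The large MSE in Theorem 4.2 comes from exponentially rare assignments, so simulations are unlikely to reveal it. On bounded-degree networks, clipping restores the rate $1/n$ for every $p$. Part 2 of Theorem 4.2 shows that, on the graphs constructed there, any repair must give up exact conditional unbiasedness for $\mu(1,0)$. These statements concern the exact CHT estimator, not its ratio or MCMC approximations.

## 6. Discussion

Both lower bounds arise because, under interference, the number of units in an exposure condition can reveal which units they are. Fixing or conditioning on the number then removes useful randomization.

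Several questions remain. The graphs in Theorem 3.1 are dense, and the theorem concerns one estimand. We do not know whether the exponent $2/3$ remains sharp when the benchmark may use an arbitrary design and estimator. For the CHT estimator, we have only a polynomial upper bound at $p=p^*$. We have not determined the growth rate at a given degree bound, or the behavior of the unclipped estimator at $d=(0,1)$.

## Appendix A: Missing proofs from Section 3

### *A.1. Proof of Proposition 3.1*

Write $V=V(P)$. Averaging the variance over independent uniform signs for the outcomes gives

$$
V\ge\frac1{n^2}\sum_i\Big(\frac1{\pi_i(0,1)}+\frac1{\pi_i(0,0)}-2\Big)\ge\frac2n,
$$

because $\pi_i(0,1)+\pi_i(0,0)\le1$. In particular, $n\sqrt V\ge1$.

Taking $Y_i(0,0)=\pi_i(0,0)$ and $Y_i(0,1)=0$ shows that $\operatorname{Var}(n_{(0,0)})\le n^2V$. By Chebyshev's inequality, $n_{(0,0)}$ lies with probability at least $3/4$ in a set of at most $4n\sqrt V+1\le5n\sqrt V$ integers. Thus some $t$ has $P(n_{(0,0)}=t)\ge1/(7n\sqrt V)$.

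Let $Q=P(\cdot\mid n_{(0,0)}=t)$. Since $n_{(0,1)}+n_{(0,0)}$ is the number of untreated units, $Q$ is a fixed exposure design. Under $Q$, the estimator with the H–T weights of $P$ has MSE at most $V/P(n_{(0,0)}=t)\le7nV^{3/2}$. □

### *A.2. Proof of Theorem 3.1*

*The graph.* Let $\mathbb F$ be the field with $q$ elements and let $\mathbb F_0\subset\mathbb F$ have $q/2$ elements. A *point* is a triple $(\alpha,\beta,s)\in\mathbb F^h\times\mathbb F^h\times\mathbb F$. There are $n_0=q^{2h+1}$ points. Two points are *compatible* if

$$
s+s'+\alpha\cdot\beta'+\alpha'\cdot\beta=1. \tag{1}
$$

This relation is symmetric. Since $\mathbb F$ has characteristic two, no point is compatible with itself. The points compatible with a given point form an affine hyperplane.

A point is a *hub* if $\alpha_1\in\mathbb F_0$, and its *class* is then $(\alpha_1,\beta)$. There are $\tau=q^{h+1}/2$ classes, all of the same size. Number them $1,\dots,\tau$.

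The units are the points together with $\tau-1$ *tags*, numbered $1,\dots,\tau-1$. Thus $n_0\le n\le\frac54n_0$. Join every two distinct units by an edge, except for

- a hub and a point compatible with it;
- a hub of class $k$ and a tag $j\ge k$.

The units that are not hubs form a clique. The design $P$ treats one uniformly chosen hub $X$.

*The variance under $P$.* Each point $y$ is compatible with a fraction $1/q$ of the hubs. Hence $\pi_y(0,0)=1/q$ and $\pi_y(0,1)\ge1-1/q-2/n_0\ge1/4$.

Let $A$ be the compatibility matrix of the points and $J$ the all-ones matrix. Let $E$ be the positive semidefinite matrix whose entries indicate that two points have the same $(\alpha,\beta)$. The hyperplanes of two distinct points are disjoint if the points share $(\alpha,\beta)$, and otherwise meet in $q^{2h-1}$ points. So $A^2=q^{2h}I+q^{2h-1}(J-E)$. Using $AJ=JA=q^{2h}J$, we obtain

$$
(A-J/q)^2=q^{2h}I-q^{2h-1}E\preceq q^{2h}I.
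$$

Half of the points are hubs. Therefore, for any vector $f$ indexed by the points,

$$
\mathbb E\Big[\sum_yf_y\big\{I(D_y=(0,0))-1/q\big\}\Big]^2
\le\frac2{n_0}\|(A-J/q)f\|_2^2\le2q^{2h}\|f\|_\infty^2. \tag{2}
$$

We split $n\hat\theta_{HT}$ into four sums and show that each has variance $O(q^{2h+2})$.

For the points at $(0,0)$, apply (2) with $\|f\|_\infty\le q$. For the points at $(0,1)$, write $I(D_y=(0,1))=1-I(D_y=(0,0))-I(X=y)$ and apply (2) with $\|f\|_\infty\le4$. The remaining term $f_X$ is bounded.

Tag $j$ has $\pi_j(0,0)=j/\tau$ and $\pi_j(0,1)=1-j/\tau$. If $X$ has class $k$, the sum over the tags at $(0,0)$ has absolute value at most $\sum_{j=k}^{\tau-1}\tau/j\le\tau\{1+\log(\tau/k)\}$. Since $k$ is uniform, its second moment is at most $\tau^2\int_0^1(1-\log x)^2dx=5\tau^2$. The tags at $(0,1)$ are symmetric.

It follows that $V(P)\le Cq^{2h+2}/n^2\le Cq^{-2h}$.

*The assignments with a given count.* Let $Q$ be any design with $n_{(0,0)}=t$ almost surely. If $t=n$, nobody is treated. Then no outcome $Y_i(0,1)$ is observed and the worst-case risk is at least 1. So suppose $t<n$.

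For $\mathbf z$ in the support of $Q$, let $O(\mathbf z)$ be the set of points at $(0,0)$. If $\mathbf z$ treats a unit that is not a hub, then $O(\mathbf z)$ contains only hubs. Otherwise $\mathbf z$ treats a nonempty set of hubs. In that case $O(\mathbf z)$ is exactly the intersection of their hyperplanes, which contains no treated hub because no point is compatible with itself. So $|O(\mathbf z)|$ is zero or a power of $q$. If $k(\mathbf z)$ is the largest class of a treated hub, then

$$
t=|O(\mathbf z)|+\tau-k(\mathbf z). \tag{3}
$$

Call an assignment *large* if it treats only hubs and $|O(\mathbf z)|\ge q^h$. Two distinct powers of $q$ that are at least $q^h$ differ by at least $q^{h+1}-q^h\ge\tau$. Since $0\le\tau-k(\mathbf z)<\tau$, equation (3) shows that all large assignments in the support have the same $k(\mathbf z)$. Let $(a,b)\in\mathbb F_0\times\mathbb F^h$ be this class, chosen arbitrarily if there is no large assignment.

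Partition the non-hub points $(\alpha',\beta',s')$ into $q^h$ *cells* according to the value of

$$
(c_1,\dots,c_h)=(s'+a\beta_1'+\alpha'\cdot b,\ \beta_2',\dots,\beta_h').
$$

The cells have equal size, because a cell together with $\alpha'$ and $\beta'_1$ determines the point. For a hub $(\alpha,b,s)$ with $\alpha_1=a$, equation (1) reads $c_1+\sum_{l\ge2}\alpha_lc_l=1+s$. Its hyperplane therefore meets exactly $m=q^{h-1}$ cells.

Thus $O(\mathbf z)$ meets at most $m$ cells if $\mathbf z$ is large. Every other assignment in the support has at most $m$ non-hub points in $O(\mathbf z)$, so the same conclusion holds.

*The Bayes risk.* Draw $\Theta$ uniformly from $[0,1]$. Given $\Theta$, give the $qm$ cells independent Bernoulli($\Theta$) values. For each non-hub point let $Y_y(0,0)$ be the value of its cell, and set all other outcomes to zero. Then $\theta$ is $-n_0/(2n)$ times the mean cell value, and $n_0/(2n)\ge2/5$.

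Fix an assignment in the support. It reveals at most $m$ cell values. We may assume that it reveals exactly $m$, since extra information only lowers the Bayes risk. The law of total variance gives

$$
\operatorname{Var}(\theta\mid\text{data})\ge(2/5)^2(1-1/q)^2\operatorname{Var}(\Theta\mid\text{data}).
$$

After $m$ Bernoulli observations, $\mathbb E\operatorname{Var}(\Theta\mid\text{data})=1/\{6(m+2)\}\ge1/(18m)$. So every estimator has Bayes risk at least $1/(450m)$ at each assignment in the support, and hence under $Q$. The worst-case risk is at least the Bayes risk. □

## Appendix B: Missing proofs from Section 4

### *B.1. Proof of Lemma 4.1*

Put $g_k(p)=k^2p(1-p)^{k-1}$. The sequence $g_k^{1/k}$ tends to $1-p$ and exceeds $1-p$ for large $k$, so its maximum is attained.

Suppose $p>p^*$. Then $g_1,g_2,g_3<1$. For $k\ge3$ we have $g_{k+1}/g_k\le\frac{16}9(1-p)<1$. Hence $\lambda(p)<1$.

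If $1/3\le p<p^*$, then $g_3>1$. If $p<1/3$, take $k=\lfloor1/p\rfloor\ge3$. Since $g_k$ increases on $(0,1/k]$,

$$
g_k(p)\ge g_k\Big(\frac1{k+1}\Big)=k\Big(\frac k{k+1}\Big)^k>\frac ke>1.\qquad\square
$$

### *B.2. Proof of Theorem 4.1*

Fix $d$, and abbreviate $I_i=I(D_i=d)$, $N=n_d$, $\pi_i=\pi_i(d)$ and $\pi_i(t)=\pi_i(d\mid t)$. Put

$$
P_t=P(N=t),\qquad J_{i,t}=P(I_i=1,N=t).
$$

Positive constants $c,C$ depend only on $\Delta$ and $p$, and may change between occurrences. Let $\kappa=\Delta+1$, and let $B_r(S)$ be the set of units within distance $r$ of $S$. Then $|B_r(i)|\le\kappa^r$ and $\pi_i\ge c$.

Let $\partial_v(\mathbf z)$ be the change in $N$ when $z_v$ is switched from 0 to 1. It depends only on the coordinates in $B_2(v)\setminus\{v\}$, and $|\partial_v|\le\kappa$. For an integer $a$ with $1\le|a|\le\kappa$, say that $v$ has *type* $a$ if $\partial_v(\mathbf z)=a$ for some $\mathbf z$. A unit may have several types. Let $m_a$ be the number of units of type $a$.

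Every unit has at least one type. To see this, take all other units untreated if $d\ne(1,1)$, and take one neighbor treated if $d=(1,1)$.

**Lemma B.1.** *For each unit $i$ and type $a$, there is a $\sigma$-field $\mathcal F$ that determines $\mathbf Z$ on $B_3(i)$, together with a representation*

$$
N=N'+aX,\qquad X\mid\mathcal F\sim\operatorname{Bin}(U,p),
$$

*in which $N'$ and $U$ are $\mathcal F$-measurable. Here $U$ is independent of $\mathbf Z$ on $B_3(i)$, and is a sum of at least $m_a/\kappa^5-1$ independent indicators, each with mean at least $c$.*

*Proof.* Let $F$ be a maximal set of units of type $a$ at distance at least 6 from $i$ and from each other. By maximality, $(|F|+1)\kappa^5\ge m_a$. No set $B_1(j)$ contains two members of $F$. So, given the coordinates outside $F$, the count is a constant plus $\sum_{v\in F}\partial_vZ_v$.

Call $v\in F$ *active* if $\partial_v(\mathbf Z)=a$. These events have probability at least $c$. They depend on disjoint sets of coordinates, all outside $F\cup B_3(i)$. Let $U$ be the number of active units and $X$ the number of treated active units. Let $\mathcal F$ reveal the coordinates outside $F$ and those of the inactive members of $F$. □

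The next lemma says that the count carries a bounded total amount of information about the individual exposures.

**Lemma B.2.** $\sum_i\mathbb E\{\pi_i(N)-\pi_i\}^2\le C$.

*Proof.* For laws on the integers, let $H^2(\nu,\nu')=\sum_t\big(\sqrt{\nu(t)}-\sqrt{\nu'(t)}\big)^2$. Then $H$ is a metric and $H^2$ is jointly convex. Let $f_u$ be the $\operatorname{Bin}(u,p)$ mass function. We have $f_u(x)+f_u(x-1)\ge f_{u+1}(x)$ and

$$
f_u(x)-f_u(x-1)=f_{u+1}(x)\frac{(u+1)p-x}{(u+1)p(1-p)}.
$$

The inequality $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$ now gives

$$
H^2\big(f_u,f_u(\cdot-1)\big)\le\frac1{(u+1)p(1-p)}. \tag{4}
$$

Fix $i$. Let $\nu_\sigma$ be the law of $N$ given that $\mathbf Z$ equals $\sigma$ on $B_3(i)$. Suppose that $\sigma$ and $\sigma'$ differ only at some $v\in B_1(i)$. Then $a=\partial_v$ is determined by $\sigma$, and $\nu_{\sigma'}$ is $\nu_\sigma$ shifted by $\pm a$. If $a\ne0$, Lemma B.1, convexity and (4) give

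$$
H^2(\nu_\sigma,\nu_{\sigma'})\le C\,\mathbb E\frac1{U+1}\le\frac C{m_a}.
$$

Let $\nu$ be the law of $N$ and $\nu_1$ its law given $I_i=1$. Conditioning on $I_i=1$ affects only the coordinates in $B_1(i)$. Convexity and the triangle inequality over at most $\kappa$ switches therefore yield

$$
H^2(\nu_1,\nu)\le C\sum_{v\in B_1(i)}\ \sum_{a:\ v\text{ has type }a}\frac1{m_a}.
$$

The sum of the right side over $i$ is at most $2\kappa^2C$. Finally, $\nu_1\le\nu/\pi_i$, so

$$
\mathbb E\{\pi_i(N)-\pi_i\}^2=\pi_i^2\sum_{t:\nu(t)>0}\frac{\{\nu_1(t)-\nu(t)\}^2}{\nu(t)}\le4H^2(\nu_1,\nu).\qquad\square
$$

To bound conditional propensities from below, we modify an assignment so that $I_i=1$ while keeping its count. We first correct the count modulo $M=(\kappa^2)!$.

**Lemma B.3.** *Suppose $J_{i,t}>0$. There is a set $W\supseteq B_1(i)$ with $|W|\le C$, and a map $\phi$ that changes only coordinates in $W$, such that for every $\mathbf z$,*

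$$
I_i(\phi(\mathbf z))=1,\qquad N(\phi(\mathbf z))\equiv t\pmod M.
$$

*Proof.* Fix $\mathbf z^*$ with $I_i=1$ and $N=t$. Let $\Lambda=\kappa^5(3+2M)+1$. There are $2\kappa$ numbers $m_a$, so for some $j\in\{0,\dots,2\kappa\}$ none lies in $[\Lambda^j,\Lambda^{j+1})$. Call a type *rare* if $m_a<\Lambda^j$ and *common* otherwise. Let $S$ consist of $B_1(i)$ and all units that have a rare type. Then $|S|\le3\kappa\Lambda^j$.

For each common type, choose $M$ units of that type, so that all chosen units are at distance at least 5 from $S$ and from each other. This can be done greedily, since at most $\kappa^4(|S|+2\kappa M)<\Lambda^{j+1}$ units are ever excluded. Let $W$ be the union of $S$ and the balls $B_2(v)$ around the chosen units.

Given $\mathbf z$, form $\mathbf z^0$ as follows. Copy $\mathbf z^*$ on $S$. For each $v$ chosen for type $a$, set $z_v=0$ and set the rest of $B_2(v)$ so that $\partial_v=a$. Leave all other coordinates unchanged.

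One can pass from $\mathbf z^0$ to $\mathbf z^*$ by switching only units outside $S$, and all types of those units are common. Hence $t-N(\mathbf z^0)=\sum_{a\text{ common}}r_aa$ for some integers $r_a$. For each common $a$, now treat $(r_a\bmod M)$ of the units chosen for $a$. The result is $\phi(\mathbf z)$. □

**Lemma B.4.** *There is a $c_0=c_0(\Delta,p)>0$ such that $J_{i,t}>0$ implies $J_{i,t}\ge2c_0P_t-Ce^{-cn}$.*

*Proof.* We may assume that $n$ is large. The map $\phi$ is at most $2^{|W|}$-to-one, changes probabilities by a bounded factor, and changes $N$ by at most $\kappa|W|$. Thus

$$
P_t\le C\sum_sJ_{i,s}, \tag{5}
$$

where the sum is over $s\equiv t\pmod M$ with $|s-t|\le C$.

Some type has $m_a\ge n/(2\kappa)$. Apply Lemma B.1 to it. By Chernoff bounds, outside an event of probability $Ce^{-cn}$ we have $U\ge cn$ and $pU/2\le X\le(1+p)U/2$. In this range $f_U(X+r)\ge cf_U(X)$ for all integers $|r|\le C$.

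Since $a$ divides $M$, we may take $r=(t-s)/a$. As $I_i$ is $\mathcal F$-measurable, conditioning on $\mathcal F$ gives $J_{i,s}\le CJ_{i,t}+Ce^{-cn}$. Substitute this in (5). □

It remains to treat the exponentially unlikely counts. Here the value of $d$ matters. We identify a set of units with the assignment that treats exactly that set.

**Lemma B.5.** *Let $d\ne(0,1)$, $J_{i,t}>0$ and $N(\mathbf z)=t$. At least one of the following holds:*

1. *$\mathbf z$ is within Hamming distance $C$ of an assignment with $I_i=1$ and $N=t$;*
2. *$d=(1,0)$, and $\mathbf z$ is within Hamming distance $C$ of a maximal independent set whose size lies in $[t,t+C]$.*

*Proof.* Fix $\mathbf z^*$ with $I_i=1$ and $N=t$. Let $O$ and $O^*$ be the sets of units at $d$ under $\mathbf z$ and $\mathbf z^*$.

Call $v$ an *up-site* if some change to $\mathbf z$ within $B_1(v)$ increases $N$, and a *down-site* if some such change decreases $N$. The size of the change is at most $\kappa^2$ and depends only on coordinates in $B_3(v)$. Let $K$ be a sufficiently large constant.

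*Case 1: there are at least $K$ sites of each kind.* The gap $g=t-N(\phi(\mathbf z))$ is a multiple of $M$, and $|g|\le\kappa|W|$. If $g=0$ we are done. Suppose $g>0$. For large $K$, greedy selection and the pigeonhole principle give $\kappa|W|$ up-sites with a common increment $a$, at distance at least 5 from $W$ and from each other. Their changes are still available in $\phi(\mathbf z)$, add up, and do not affect $I_i$. Since $a$ divides $M$, applying $g/a$ of them proves statement 1. If $g<0$, use down-sites.

*Case 2: $t<K$.* We change boundedly many coordinates so that the set of units at $d$ becomes exactly $O^*$. This proves statement 1.

- For $d=(1,1)$, assign $O\cup B_1(O^*)$ to control and then treat $O^*$. Each member of $O^*$ has a neighbor in $O^*$, and no other treated unit has a treated neighbor.
- For $d=(1,0)$, assign $B_1(O^*)$ to control and then treat $O^*$. Next assign to control every unit outside $O^*$ that is now at $(1,0)$. These units lie in $O\cup B_2(O^*)$, and the last step creates no new ones.
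- For $d=(0,0)$, assign $B_1(O^*)$ to control and treat the rest of $B_3(O\cup O^*)$. A unit $v\in B_2(O\cup O^*)$ is now at $(0,0)$ exactly when $B_1(v)\subseteq B_1(O^*)$, which is equivalent to $v\in O^*$. For any other $v$, the set $B_1(v)$ contained a treated unit, and that unit remains treated.

*Case 3: $t\ge K$ and Case 1 fails.* Switching the treatment of a member of $O$ decreases $N$, so there are at least $K$ down-sites. Hence there are fewer than $K$ up-sites.

For $d=(0,0)$, every $v\notin O$ is an up-site, by assigning $B_1(v)$ to control. So $t>n-K$, and both $\mathbf z$ and $\mathbf z^*$ treat fewer than $K$ units. Statement 1 follows. The same argument applies to $d=(1,1)$, with treatment and control exchanged.

For $d=(1,0)$, every $v\notin B_1(O)$ is an up-site, by treating $v$ and assigning its neighbors to control. So fewer than $K$ units lie outside $B_1(O)$. Extend the independent set $O$ to a maximal one. This adds fewer than $K$ units, and the result agrees with $\mathbf z$ on $B_1(O)$. Statement 2 follows. □

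A Hamming ball of bounded radius contains at most $Cn^C$ assignments, and their probabilities are comparable. So the assignments satisfying statement 1 have total probability at most $Cn^CJ_{i,t}$. In particular,

$$
\pi_i(t)=0\quad\text{or}\quad\pi_i(t)\ge cn^{-C},\qquad\text{for }d\in\{(0,0),(1,1)\}. \tag{6}
$$

The last lemma follows from Nielsen's bound. We include the usual minimum-degree induction, as in Wood (2011).

**Lemma B.6.** *If a graph on $n\ge1$ units has $\mathrm{mis}_s$ maximal independent sets of size $s$, then*

$$
\mathrm{mis}_s^2\,p^s(1-p)^{n-s}\le\lambda(p)^n.
$$

*Proof.* Suppose $\mathrm{mis}_s>0$. We claim that $\mathrm{mis}_s\le k_1\cdots k_s$ for some positive integers with sum at most $n$. We use induction on $s$, starting from the empty graph and $s=0$.

Let $v$ have minimum degree and put $k=|B_1(v)|$. Each maximal independent set contains some $u\in B_1(v)$. Its other members form a maximal independent set of $G-B_1(u)$, which has at most $n-k$ units. There are $k$ choices of $u$, so the claim follows.

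Increase $k_1$ until $\sum_jk_j=n$. Then

$$
\mathrm{mis}_s^2\,p^s(1-p)^{n-s}\le\prod_jk_j^2p(1-p)^{k_j-1}\le\prod_j\lambda(p)^{k_j}=\lambda(p)^n.\qquad\square
$$

*Proof of Theorem 4.1.* Call an attainable count $t$ *regular* if every nonzero $\pi_i(t)$ is at least $c_0$. By Lemma B.4, an irregular count has $P_t\le Ce^{-cn}$.

When $N$ is regular,

$$
|\hat\mu_{CHT}-\hat\mu_{HT}|\le\frac Cn\sum_i|\pi_i(N)-\pi_i|.
$$

By the Cauchy–Schwarz inequality and Lemma B.2, the right side has second moment at most $C/n$. Also $\operatorname{Var}(\hat\mu_{HT})\le C/n$, since its weights are bounded and indicators at distance greater than 2 are independent. So regular counts contribute at most $C/n$ to the MSE. Clipping cannot increase the error and bounds it by 2. This proves the claim for the clipped estimator, for all four $d$.

Now let $d\neq(0,1)$ and let $t$ be irregular. By Cauchy–Schwarz,

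$$
\mathbb E\big[(\hat\mu_{CHT}-\mu)^2I(N=t)\big]
\le2P_t+\frac{2P_t}n\sum_{i:J_{i,t}>0}\frac1{\pi_i(t)}
\le4\max_{i:J_{i,t}>0}\frac{P_t^2}{J_{i,t}}.
$$

Fix a maximizing $i$. Write $P_t=P'+P''$, where $P'$ is the probability of the assignments that satisfy statement 1 of Lemma B.5. Then $(P')^2/J_{i,t}\le Cn^CP_t\le Cn^Ce^{-cn}$. If $d$ is $(0,0)$ or $(1,1)$, then $P''=0$.

If $d=(1,0)$, statement 2 gives

$$
P''\le Cn^C\max_{t\le s\le t+C}\mathrm{mis}_s\,p^s(1-p)^{n-s}.
$$

Treating exactly $O^*$ gives $I_i=1$ and $N=t$, so $J_{i,t}\ge p^t(1-p)^{n-t}$. Lemma B.6 then yields $(P'')^2/J_{i,t}\le Cn^C\lambda(p)^n$.

To finish, use $P_t^2\le2(P')^2+2(P'')^2$ and sum over the at most $n+1$ irregular counts. □

### *B.3. Proof of Theorem 4.2*

We keep the notation of Section B.2, with $d=(1,0)$. Let $k$ attain the maximum defining $\lambda(p)$. Since $\lambda(p)>1$, we have $k\ge3$. Choose $L$ so large that

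$$
\big\{p^3(1-p)^3\lambda(p)^{kL}\big\}^{1/(kL+6)}>\lambda'. \tag{7}
$$

*The graph.* Write $n=m(kL+6)+r$ with $4\le r\le kL+9$. There are $m$ blocks. Block $j$ contains two sets $A_j$ and $A_j'$ of three units each, and $L$ cliques of size $k$, each with one marked unit.

Join every unit of $A_j$ to all of $A_j'$, to all unmarked clique units in block $j$, and, if $j<m$, to all of $A_{j+1}'$. The remaining units form two separate cliques, of sizes 2 and $r-2$. All degrees lie between 1 and $\Delta=kL+6$.

Put $t=m(L+3)$ and $w=p^t(1-p)^{n-t}$. Matching each $A_j$ with $A_j'$ partitions the graph into $t+2$ cliques. Two kinds of independent set have size $t$:

- the single set $T$ consisting of all the $A_j$ and all marked units;
- the $k^{Lm}$ sets consisting of all the $A_j'$ and one unit from each $k$-clique in the blocks.

Hence $P_t\ge k^{Lm}w$. Each of these sets can be extended by one unit from each of the two separate cliques. So every unit lies in an independent set of size $t+2$, and hence in one of size $t$. All conditional propensities at $t$ are therefore positive.

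*A small conditional propensity.* Fix $i\in A_1$, and suppose $I_i=1$ and $N=t$. The set $O$ of units at $(1,0)$ is independent, so it misses exactly two of the $t+2$ cliques.

If $O$ meets $A_j$ with $j<m$, then $A'_{j+1}$ is untreated. Since $O$ meets at least one of the three matching edges in block $j+1$, it must meet $A_{j+1}$. By induction, $O$ meets every $A_j$.

Consequently all block units outside $T$ are untreated, and at most two units of $T$ are untreated. There are at most $Cn^2$ such assignments, each with probability at most $Cw$. Thus

$$
J_{i,t}\le Cn^2w,\qquad\pi_i(t)\le Cn^2k^{-Lm}. \tag{8}
$$

Also,

$$
k^{2Lm}w=(1-p)^r\big\{p^3(1-p)^3\lambda(p)^{kL}\big\}^m. \tag{9}
$$

By (7), the quantity in (9) exceeds $(\lambda')^n$ by an exponentially large factor.

*Part 1.* Consider the assignment that treats exactly $T$ and the separate clique of size 2. It has probability at least $cw$ and satisfies $I_i=1$ and $N=t$. All four exposure counts are positive at this assignment.

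By (8), $\hat\mu_{CHT}(1,0)\ge ck^{Lm}/n^3$ there. By (6), the estimates of $\mu(0,0)$ and $\mu(1,1)$ are at most $Cn^C$ in absolute value. Since $|\theta|\le2$, for large $n$ and either estimand,

$$
\operatorname{MSE}(\hat\theta_{CHT})\ge c\,n^{-6}k^{2Lm}w\ge(\lambda')^n.
$$

*Part 2.* We use the standard two-table argument for unbiased estimators; compare Karwa and Airoldi (2026, Theorem 4.1.2). Take $Y_i(1,0)=\pm1$, with all other outcomes zero, and let $\hat\mu_\pm$ be the estimator under the two tables.

The difference $\hat\mu_+-\hat\mu_-$ vanishes when $I_i=0$ and has conditional mean $2/n$ given $N=t$. By Cauchy–Schwarz, its conditional second moment is at least $4/\{n^2\pi_i(t)\}$. Therefore

$$
\max_\pm\mathbb E\hat\mu_\pm^2\ge\frac14\mathbb E(\hat\mu_+-\hat\mu_-)^2\ge\frac{P_t}{n^2\pi_i(t)}\ge c\,n^{-4}k^{2Lm}w.
$$

The MSE is at least $\frac12\mathbb E\hat\mu_\pm^2-1$, so the claim follows from (7) and (9). □

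Corollary 2 follows from Lemma 4.1 and Theorems 4.1 and 4.2, since the MSE of a difference is at most twice the sum of the two MSEs.
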